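# Grouping in the Block-wise Alternating Direction Method of Multipliers: A Quadratic Limit on the Gain and the Hardness of Attaining It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting version of the block-wise alternating direction method of multipliers (ADMM), due to He and Yuan, divides the $m$ blocks of a separable convex program into two groups. It converges for every grouping, and its authors left open what an optimal grouping would gain. We answer this question in terms of the halving time, the number of iterations that halves the distance to the set of saddle points from every point near that set. The parameters are constant and are tuned separately for each grouping. If the program has a saddle point and each coefficient block has full column rank, then every grouping has halving time $O(mT_*^2)$, where $T_*$ is the halving time of the best grouping. The exponent 2 is attained by quadratic programs with four scalar blocks. Unless P = NP, no polynomial-time grouping rule guarantees $T_*^{2-\delta}$ times a polynomial in the input length for any $\delta>0$, even for quadratic programs with scalar blocks. An arbitrary grouping therefore has the best worst-case exponent of any efficient rule. The tuning may include a separate proximal coefficient for each block, as well as the generalized ADMM and Peaceman-Rachford variants. If the two group subproblems are instead solved exactly, the quadratic limit fails, and it is NP-hard to detect a grouping that terminates in two iterations.

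**Math. classification.** 90C25, 90C60, 65K05.

**Keywords.** Convex programming, Alternating direction method of multipliers, Grouping strategy, Error bound, Iteration complexity, Hardness of approximation.

## 1. Introduction

The subject of this paper is the $m$-block convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i,\ i=1,\dots,m\Big\}. \tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $X_i$ is closed and convex, and $A_i\in\mathbb R^{l\times n_i}$ has full column rank. Throughout, the Lagrangian is assumed to have a saddle point. With $u=(x_1,\dots,x_m)$ and $A=(A_1,\dots,A_m)$, the augmented Lagrangian is

$$\mathcal L_\beta(u,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\lambda^\top(Au-b)+\frac\beta2\|Au-b\|^2,\qquad \beta>0 .$$

The ADMM [4] is a two-block method, and its direct extension to three blocks may diverge [2]. He and Yuan [7] therefore choose a *grouping* $S\subseteq\{1,\dots,m\}$. Write $\boldsymbol x=(x_i)_{i\in S}$ and $\boldsymbol y=(x_i)_{i\notin S}$, with coefficient matrices $\mathcal A,\mathcal B$ and constraint sets $\mathcal X,\mathcal Y$. The block-wise ADMM is

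$$\begin{cases}\boldsymbol x^{k+1}\in\arg\min_{\boldsymbol x\in\mathcal X}\mathcal L_\beta(\boldsymbol x,\boldsymbol y^k,\lambda^k),\\ \boldsymbol y^{k+1}\in\arg\min_{\boldsymbol y\in\mathcal Y}\mathcal L_\beta(\boldsymbol x^{k+1},\boldsymbol y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^{k+1}-b).\end{cases} \tag{1.2}$$

Its *splitting version*, the main algorithm of [7], replaces each group subproblem by parallel one-block subproblems with proximal terms. The same is done in [7] for the generalized ADMM and the strictly contractive Peaceman-Rachford splitting method (PRSM). All three schemes converge for any $S$. Remark 3.4 of [7] raises the possibility of an optimal grouping strategy and leaves it aside.

Several later works choose a grouping, or a related design, from the data. Lu, Feng, Yan and Lin [11] select the partition to reduce the constant in an ergodic upper bound. Xu [17] optimizes a mixture of Jacobian and Gauss-Seidel updates to reduce the proximal weights. Mihić, Zhu and Ye [14] group the variables of a randomized ADMM according to the structure of the constraint matrix. Sun, Wu, Yuan and Yin [15] find two-block reformulations through a mixed-integer program involving matrix norms and balance. These approaches rest on an upper bound or a surrogate. We know of no earlier result that determines how far the true iteration counts of two groupings can differ, or how hard it is to optimize them.

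Let $T(S)$ be the halving time of the splitting schemes with grouping $S$ and the best constant parameters (Section 2.4), and let $T_*=\min_ST(S)$. We prove three statements.

1. For every instance of (1.1) and every $S$, we have $T(S)\le 2\cdot10^5\,m\,T_*^2$.
2. There are quadratic programs with four scalar blocks, depending on $\sigma\in(0,1]$, for which one balanced grouping has $T(S)=\Theta(\sigma^{-1})$ and another has $T(S)=\Theta(\sigma^{-2})$.
3. Unless P = NP, no polynomial-time rule lowers the exponent 2 in the first statement, even if $m$ is replaced by a polynomial in the input length.

The first statement follows a known route. Linear convergence implies an error bound [13], and an error bound implies linear convergence with the constant squared [5, 8]. What we add is an error bound that holds uniformly over groupings and admissible parameters.

The main contribution is the construction behind the other two statements. It contains weakly damped oscillations and one dissipative direction, and the grouping decides whether they are coupled. Damping through coupling is the mechanism of hypocoercivity [16], and our eigenvector estimate is a quantitative form of the Hautus observability test [6].

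Section 2 collects preliminaries, and Section 3 proves the quadratic limit. The examples are analyzed in Section 4 and used in Section 5 to prove hardness. Section 6 concludes. The appendix treats the scheme (1.2).

## 2. Preliminaries

### 2.1. A characterization by a monotone inclusion

Let $f(u)$ be the objective of (1.1) plus the indicator function of $X_1\times\dots\times X_m$. For $w=(u,\lambda)$, put

$$\mathcal K(w)=\big(\partial f(u)-A^\top\lambda,\ Au-b\big).$$

This operator is monotone, and the set of saddle points is $\Omega^*=\mathcal K^{-1}(0)$. For $H\succ0$, we write $d_H(w)$ for the distance from $w$ to $\Omega^*$ in the norm $\|\cdot\|_H$. Once a grouping is fixed, we display vectors and matrices in the order $(\boldsymbol x,\boldsymbol y,\lambda)$.

### 2.2. The three splitting schemes

For each block $i$, choose a number $t_i$ larger than the size of the group containing $i$. The schemes compute a predictor $\tilde w^k$ by

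$$\begin{aligned}\tilde x_i^k&=\arg\min_{x_i\in X_i}\Big\{\theta_i(x_i)-\big(\lambda^k-\beta(Au^k-b)\big)^\top A_ix_i+\tfrac{\beta t_i}2\|A_i(x_i-x_i^k)\|^2\Big\},&& i\in S,\\ \tilde\lambda^k&=\lambda^k-\beta(\mathcal A\tilde{\boldsymbol x}^k+\mathcal B\boldsymbol y^k-b),\\ \tilde x_i^k&=\arg\min_{x_i\in X_i}\Big\{\theta_i(x_i)-\big(\tilde\lambda^k-s(\lambda^k-\tilde\lambda^k)\big)^\top A_ix_i+\tfrac{\beta t_i}2\|A_i(x_i-x_i^k)\|^2\Big\},&& i\notin S,\end{aligned} \tag{2.1}$$

and then set

$$w^{k+1}=P(w^k):=w^k-M(w^k-\tilde w^k). \tag{2.2}$$

They differ in $s$ and $M$.

| Scheme | $\alpha$ | $s$ | $M(\boldsymbol x,\boldsymbol y,\lambda)$ |
|---|---|---|---|
| Algorithm 1 (ADMM) | none | $0$ | $(\boldsymbol x,\boldsymbol y,\lambda-\beta\mathcal B\boldsymbol y)$ |
| Algorithm 2 (generalized ADMM) | $(0,2)$ | $1$ | $\alpha(\boldsymbol x,\boldsymbol y,\lambda)$ |
| Algorithm 3 (strictly contractive PRSM) | $(0,1)$ | $\alpha$ | $(\boldsymbol x,\boldsymbol y,2\alpha\lambda-\alpha\beta\mathcal B\boldsymbol y)$ |

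Algorithms 1–3 of [7] are the case $t_i=\tau_1+1$ for $i\in S$ and $t_i=\tau_2+1$ for $i\notin S$. We also allow an empty group, which gives a proximal Jacobian scheme as in [3]. A *configuration* $\mathcal C$ consists of a grouping, one of the three algorithms, and admissible values of $\beta$, $t_1,\dots,t_m$ and $\alpha$.

### 2.3. Some properties of the iteration

Define

$$E=\operatorname{diag}\big(\beta t_1A_1^\top A_1,\dots,\beta t_mA_m^\top A_m,\ \beta^{-1}I\big),$$

and let $E_x,E_y$ be its parts belonging to the two groups. The Cauchy–Schwarz inequality gives

$$D_A:=E_x-\beta\mathcal A^\top\mathcal A\succ0,\qquad D_B:=E_y-\beta\mathcal B^\top\mathcal B\succ0. \tag{2.3}$$

The optimality conditions of (2.1) read

$$Q(w^k-\tilde w^k)\in\mathcal K(\tilde w^k),\qquad Q=\begin{pmatrix}D_A&0&0\\0&E_y&-s\mathcal B^\top\\0&-\mathcal B&\beta^{-1}I\end{pmatrix}. \tag{2.4}$$

As in [7], let $H=QM^{-1}$ and $G=Q^\top+Q-M^\top HM$. Put $\Psi=\|\boldsymbol x\|_{D_A}^2+\|\boldsymbol y\|_{D_B}^2$. Multiplying out shows that $H$ and $G$ are symmetric, with the following quadratic forms:

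$$\begin{array}{c|l|l}\text{Algorithm}&\|w\|_H^2&\|w\|_G^2\\\hline 1&\Psi+\beta\|\mathcal B\boldsymbol y\|^2+\frac1\beta\|\lambda\|^2&\Psi+\frac1\beta\|\lambda\|^2\\[2pt] 2&\frac1\alpha\big(\Psi+\frac1\beta\|\lambda-\beta\mathcal B\boldsymbol y\|^2\big)&(2-\alpha)\big(\Psi+\frac1\beta\|\lambda-\beta\mathcal B\boldsymbol y\|^2\big)\\[2pt] 3&\Psi+(1-\alpha)\beta\|\mathcal B\boldsymbol y\|^2+\frac1{2\alpha\beta}\|\lambda-\alpha\beta\mathcal B\boldsymbol y\|^2&\Psi+\frac{1-\alpha}\beta\big(\|\lambda\|^2+\|\lambda-\beta\mathcal B\boldsymbol y\|^2\big)\end{array} \tag{2.5}$$

In particular, both are positive definite. The next lemma is the contraction estimate of [7], written for two arbitrary points.

**Lemma 2.1.** *Let $w,w'$ have predictors $\tilde w,\tilde w'$, and put $g=(w-\tilde w)-(w'-\tilde w')$. Then*

$$\|P(w)-P(w')\|_H^2\le\|w-w'\|_H^2-\|g\|_G^2. \tag{2.6}$$

**Proof.** Put $z=w-w'$. By (2.4) and monotonicity, $(z-g)^\top Qg\ge0$. Hence

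$$\|z-Mg\|_H^2=\|z\|_H^2-2z^\top Qg+\|Mg\|_H^2\le\|z\|_H^2-\|g\|_G^2.\qquad\square$$

The fixed points of $P$ are the saddle points. Thus $d_H(w^k)$ and $\|w^k-w^{k+1}\|_H$ are nonincreasing.

We call a configuration *standard* if it uses Algorithm 1 with all $t_i=2m$. This choice is admissible for every grouping. It gives $D_A\succeq E_x/2$ and $D_B\succeq E_y/2$, so

$$\tfrac12E\preceq G\preceq H\preceq E. \tag{2.7}$$

### 2.4. The halving time

Let $N_{\mathcal C}(R,\epsilon)$ be the least integer $k\ge1$ such that $d_H(w^k)\le\epsilon$ whenever $d_H(w^0)\le R$. It is $\infty$ if there is no such integer. Define

$$T(\mathcal C)=\limsup_{R\downarrow0}N_{\mathcal C}(R,R/2),\qquad T(S)=\min\{T(\mathcal C)\mid \mathcal C\text{ has grouping }S\},\qquad T_*=\min_ST(S).$$

Our upper bounds on $T(S)$ use standard configurations, and our lower bounds hold for all configurations. The results therefore remain true if the tuning is restricted to the parameters of [7], or to Algorithm 1.

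## 3. A quadratic limit on the gain from grouping

In this section, the instance of (1.1) is arbitrary.

### 3.1. From a convergence rate to an error bound

The matrix $H$ can become singular at the boundary of the admissible parameter range. We therefore state the error bound in terms of $E$.

**Lemma 3.1.** *For any configuration, let $e\in\mathcal K(w)$ and $\varepsilon=\|e\|_{E^{-1}}$. Then*

$$\|w-P(w)\|_H\le4\varepsilon,\qquad d_E(w)\le\tfrac52\,d_H(w)+7\varepsilon. \tag{3.1}$$

**Proof.** Write $e=(e_x,e_y,e_\lambda)$, where $e_\lambda=Au-b$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the $E^{-1}$-norms of the three components, and put $g=w-\tilde w$. By (2.1) and monotonicity of the subdifferentials in each group,

$$\|g_x\|_{E_x}^2\le g_x^\top(e_x+\beta\mathcal A^\top e_\lambda),\qquad g_\lambda=\beta(e_\lambda-\mathcal Ag_x),\qquad\|g_y\|_{E_y}^2\le g_y^\top\big(e_y+(1+s)\mathcal B^\top g_\lambda\big).$$

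Using (2.3) and $0\le s\le1$, we obtain

$$\|g_x\|_{E_x}\le\varepsilon_1+\varepsilon_3,\qquad\beta^{-1/2}\|g_\lambda\|\le\varepsilon_1+2\varepsilon_3,\qquad\|g_y\|_{E_y}\le2\varepsilon_1+\varepsilon_2+4\varepsilon_3.$$

Hence $\|g\|_E^2\le(2+5+21)\varepsilon^2$. Since $G\succ0$ and $g^\top(e-Qg)\ge0$,

$$\|Mg\|_H^2\le2g^\top Qg\le2g^\top e\le2\sqrt{28}\,\varepsilon^2\le16\varepsilon^2.$$

This is the first inequality.

For the second, take $w^*\in\Omega^*$ and write $z=w-w^*=(z_x,z_y,z_\lambda)$. Let

$$\Phi=\|z_x\|_{D_A}^2+\|z_y\|_{E_y}^2+\beta^{-1}\|z_\lambda\|^2.$$

Because $\mathcal Az_x=e_\lambda-\mathcal Bz_y$, we have

$$\|z\|_E^2=\Phi+\beta\|\mathcal Az_x\|^2\le3\Phi+2\varepsilon^2.$$

Monotonicity in the first group gives $z_x^\top(e_x+\mathcal A^\top z_\lambda)\ge0$. Therefore

$$z_\lambda^\top\mathcal Bz_y=z_\lambda^\top e_\lambda-z_\lambda^\top\mathcal Az_x\le z_\lambda^\top e_\lambda+z_x^\top e_x\le\varepsilon\|z\|_E.$$

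Expanding each row of (2.5) gives $\|z\|_H^2\ge\frac12\Phi-\max\{z_\lambda^\top\mathcal Bz_y,0\}$. Combining these estimates,

$$\|z\|_E^2\le6\|z\|_H^2+6\varepsilon\|z\|_E+2\varepsilon^2.$$

Thus $\|z\|_E\le\sqrt6\|z\|_H+(3+\sqrt{11})\varepsilon$. Now choose $w^*$ nearest to $w$ in the $H$-norm. □

**Lemma 3.2.** *Let $e\in\mathcal K(w)$ and $r=d_H(w)>0$. If $N_{\mathcal C}(r,r/2)\le N<\infty$, then*

$$d_E(w)\le27N\|e\|_{E^{-1}}.$$

**Proof.** Start the iteration at $w$. Each step has $H$-length at most $4\varepsilon$, and $N$ steps cover a distance of at least $r/2$. Hence $r\le8N\varepsilon$. Insert this into the second inequality of (3.1). □

### 3.2. Comparison of two groupings

Let $\mathcal C$ be any configuration, with penalty $\beta$. Let $\mathcal C'$ be the standard configuration with an arbitrary grouping and penalty $\beta/\sqrt{2m}$. Objects belonging to $\mathcal C'$ carry a prime. Since $t_i>1$,

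$$E'\preceq\sqrt{2m}\,E. \tag{3.2}$$

Fix $c_1,c_2>0$ such that $4c_1\|\cdot\|_{E'}\le\|\cdot\|_H\le\frac12c_2\|\cdot\|_{E'}$. These constants do not depend on $\theta_i$, $X_i$ or $b$. Put

$$\bar N(R)=\sup\{N_{\mathcal C}(r,r/2)\mid c_1R\le r\le c_2R\}.$$

**Lemma 3.3.** *Suppose $\bar N(R)<\infty$ and $R/2\le d_{H'}(w)\le R$. The predictor $\tilde w$ of $\mathcal C'$ satisfies*

$$\|w-\tilde w\|_{E'}\ge\frac{R}{216\sqrt{2m}\,\bar N(R)}.$$

**Proof.** Put $\Delta=\|w-\tilde w\|_{E'}$. We may assume $\Delta\le R/4$. By (2.7), $R/4\le d_{E'}(\tilde w)\le2R$, so $c_1R\le d_H(\tilde w)\le c_2R$.

Let $e=Q'(w-\tilde w)\in\mathcal K(\tilde w)$. The matrix $Q'$ differs from $H'$ only by the block $-\mathcal B'$. Hence (2.3) and (2.7) give $\|e\|_{(E')^{-1}}\le2\Delta$. By Lemma 3.2 for $\mathcal C$ and by (3.2),

$$\frac R4\le d_{E'}(\tilde w)\le27\sqrt{2m}\,\bar N(R)\|e\|_{(E')^{-1}}\le54\sqrt{2m}\,\bar N(R)\Delta.\qquad\square$$

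**Theorem 3.4.** *For every instance of (1.1) and every grouping $S$,*

$$T(S)\le2\cdot10^5\,m\,T_*^2. \tag{3.3}$$

*Moreover, for $\mathcal C,\mathcal C'$ as above and $0<\epsilon<R$,*

$$N_{\mathcal C'}(R,\epsilon)\le2\cdot10^5\,m\,\lceil\log_2(R/\epsilon)\rceil\,N_{\mathcal C}(c_2R,c_1\epsilon/2)^2. \tag{3.4}$$

**Proof.** Run $\mathcal C'$ from a point with $d_{H'}(w^0)\le R$, and suppose $\bar N(R)<\infty$. As long as $d_{H'}(w^k)>R/2$, Lemma 3.3, (2.6) and (2.7) show that the next step reduces $d_{H'}^2$ by at least $R^2/(4\cdot216^2\,m\bar N(R)^2)$. Therefore

$$N_{\mathcal C'}(R,R/2)\le2\cdot10^5\,m\,\bar N(R)^2.$$

This is also true when $\bar N(R)=\infty$. Choosing $\mathcal C$ with $T(\mathcal C)=T_*$ and letting $R\downarrow0$ proves (3.3). Applying the estimate at the radii $R,R/2,R/4,\dots$ that exceed $\epsilon$ proves (3.4). □

**Remark 3.5.** Inequality (3.4) does not require linear convergence. Also, $\mathcal C'$ may have an empty group. The theorem therefore limits the advantage of two groups over the fully Jacobian scheme, which is discussed in [7, Remark 3.3].

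The square disappears if the iteration itself may be changed. Restarting is known to have this effect under an error bound [1, 12]. Lemma 3.3 turns that fact into a comparison with the best grouping.

**Corollary 3.6.** *Let $d_{H'}(w^0)\le R$ and $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}P'(w^k)$. Then $d_{H'}(w^k)\le R/2$ for every $k\ge1728\sqrt m\,\bar N(R)$.*

**Proof.** For this iteration of a nonexpansive map on a Hilbert space, Lieder [9] proved $\|w^k-P'(w^k)\|\le2\|w^0-w^*\|/(k+1)$ for every fixed point $w^*$. We apply this in the $H'$-norm. By (2.3) and (2.7), $\|(M')^{-1}z\|_{E'}\le2\sqrt2\|z\|_{H'}$ for all $z$, so

$$\|w^k-\tilde w^k\|_{E'}\le\frac{4\sqrt2R}{k+1}.$$

Induction gives $d_{H'}(w^k)\le R$. If $d_{H'}(w^k)>R/2$, Lemma 3.3 forces $k+1\le1728\sqrt m\,\bar N(R)$. □

## 4. Examples attaining the quadratic limit

### 4.1. Construction

Let $n\ge2$, $q\ge1$ and $\sigma\in(0,1]$. Let $\Gamma$ be a $q\times n$ integer matrix each of whose rows sums to zero. We use $m=n+2q$ unconstrained scalar blocks, namely $x_1,\dots,x_n$ and a pair $x_{j+},x_{j-}$ for each $j=1,\dots,q$. The problem is

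$$\begin{aligned}\min\quad&\frac\sigma2\sum_{i=1}^nx_i^2\\ \text{s.t.}\quad&x_i-x_{i+1}=0,&&i=1,\dots,n-1,\\ &x_{j+}-x_{j-}+\sum_{i=1}^n\Gamma_{ji}x_i=0,&&j=1,\dots,q,\\ &j\sigma\,(x_{j+}+x_{j-})=0,&&j=1,\dots,q.\end{aligned} \tag{4.1}$$

We call the three kinds of constraints *chain*, *link* and *weak* constraints, respectively. For a grouping $S$, define the integers

$$\phi_j(S)=\big(\mathbf 1_{\{j+\in S\}}-\mathbf 1_{\{j-\in S\}}\big)\sum_{i\in S\cap\{1,\dots,n\}}\Gamma_{ji}. \tag{4.2}$$

We call $S$ *good* if $\phi_j(S)\ne0$ for all $j$, and *bad* otherwise.

The idea is as follows. Each pair and the multiplier of its weak constraint oscillate with frequency of order $\sigma$. By itself, this oscillation decays at a rate of order $\sigma^2$. The objective damps the common value of $x_1,\dots,x_n$ at a rate of order $\sigma$. The two motions are independent in the optimality system, but the matrix $H$ couples them when $\phi_j(S)\ne0$.

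Put $\kappa=m+\max_{j,i}|\Gamma_{ji}|\ge4$. In this section, $a\lesssim b$ and $a=O(b)$ both mean $|a|\le\kappa^Cb$ for an absolute constant $C$. This factor never depends on $\sigma$ or on the configuration. Norms extend to complex vectors in the Hermitian way.

### 4.2. The iteration matrix

In this subsection, we allow any coefficient $\mu>0$ in place of $\sigma$ in the objective. The operator $\mathcal K$ is the matrix

$$K=\begin{pmatrix}F&-A^\top\\A&0\end{pmatrix},\qquad F=\mu\operatorname{diag}(I_n,0).$$

We use the following vectors in the space of $w$, whose remaining entries are zero:

- $\mathbf c$ has ones at $x_1,\dots,x_n$;
- $\mathbf a_j$ has ones at $x_{j+}$ and $x_{j-}$;
- $\mathbf b_j$ has a one at the multiplier of the $j$th weak constraint.

Let $A_0$ consist of the chain and link rows of $A$. The system $A_0u=r_0$ can be solved by substitution, starting from $x_1=0$ and $x_{j-}=0$. Thus $A_0$ has full row rank and its pseudoinverse satisfies $\|A_0^+\|\lesssim1$. Its kernel is spanned by the primal parts of $\mathbf c,\mathbf a_1,\dots,\mathbf a_q$.

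**Lemma 4.1.** *The matrix $K$ is invertible, so $\Omega^*=\{0\}$, and*

$$K^{-1}=\frac{\mathbf c\mathbf c^\top}{n\mu}+\sum_{j=1}^q\frac{\mathbf a_j\mathbf b_j^\top-\mathbf b_j\mathbf a_j^\top}{2j\sigma}+Z. \tag{4.3}$$

*For a vector with primal part $p$, chain and link part $r_0$, and weak part $r_1$,*

$$Z(p,r_0,r_1)=\big(A_0^+r_0,\ (A_0^+)^\top(FA_0^+r_0-p),\ 0\big). \tag{4.4}$$

**Proof.** We have

$$K\mathbf c=\mu\mathbf c,\qquad K\mathbf a_j=2j\sigma\mathbf b_j,\qquad K\mathbf b_j=-j\sigma\mathbf a_j.$$

Hence $K$ times the first two terms of (4.3) is the orthogonal projector onto the span of these vectors.

Let $\Pi$ be the orthogonal projector onto $(\ker A_0)^\perp$. Both $A_0^+r_0$ and $FA_0^+r_0$ lie in this subspace. Therefore $KZ(p,r_0,r_1)=(\Pi p,r_0,0)$, which is the complementary projection. □

**Lemma 4.2.** *For every configuration, the planes $W_j=\operatorname{span}\{\mathbf a_j,\mathbf b_j\}$ are mutually $H$-orthogonal, and $\mathbf b_j^\top H\mathbf c=0$. For Algorithms 1, 2 and 3, respectively,*

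$$\mathbf a_j^\top H\mathbf c=-\beta\phi_j(S),\qquad-\frac\beta\alpha\phi_j(S),\qquad-\beta\Big(1+\frac\alpha2\Big)\phi_j(S).$$

**Proof.** By (2.5), the bilinear form of $H$ consists of diagonal terms and multiples of $(\mathcal A\boldsymbol x)^\top\mathcal A\boldsymbol x'$, $(\mathcal B\boldsymbol y)^\top\mathcal B\boldsymbol y'$ and $\lambda^\top\mathcal B\boldsymbol y'+\lambda'^\top\mathcal B\boldsymbol y$. Our vectors have disjoint supports, so the diagonal terms vanish between distinct vectors.

The columns of pair $j$ meet only the $j$th link row and the $j$th weak row. The first $n$ columns meet no weak row. This proves the orthogonality statements.

Between $\mathbf a_j$ and $\mathbf c$, only the $j$th link row contributes. The $\mathcal A$-term equals $\phi_j(S)$. So does the $\mathcal B$-term, because both factors in (4.2) change sign when $S$ is replaced by its complement. □

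The map $P$ is now a matrix. By homogeneity, $T(\mathcal C)$ is the least $k\ge1$ with $\|P^k\|_H\le\frac12$.

**Lemma 4.3.** *For every configuration,*

$$(I-P)^{-1}=K^{-1}H+M^{-1},\qquad\|(I-P)^{-1}\|_H\le2T(\mathcal C). \tag{4.5}$$

*The spectral radius $\rho$ of $P$ is less than 1, and*

$$\frac1{2(1-\rho)}\le T(\mathcal C)\lesssim\frac1{1-\rho}. \tag{4.6}$$

**Proof.** By (2.2) and (2.4), $K\tilde w=H(I-P)w$ and $w=\tilde w+M^{-1}(I-P)w$. This gives the identity in (4.5). Since $I-P$ is invertible, (2.6) implies $\|P\|_H<1$. With $T=T(\mathcal C)$,

$$\tfrac12\|w\|_H\le\|w-P^Tw\|_H\le T\|(I-P)w\|_H,$$

where $P^T$ is the $T$th power. This proves the norm bound. The first inequality in (4.6) follows from $1-T(1-\rho)\le\rho^T\le\frac12$.

For the second, let $d=2m-1$ be the order of $P$, and let $k=\lceil\ln(4d)/(1-\rho)\rceil$. The matrix $P^k$ has $H$-norm at most 1 and eigenvalues of modulus at most $1/(4d)$. Applying the Cayley–Hamilton theorem to it gives

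$$\|P^{kd}\|_H\le\Big(1+\frac1{4d}\Big)^d-1<\frac12.\qquad\square$$

### 4.3. Convergence rate for good groupings

**Theorem 4.4.** *For problem (4.1), the standard configuration with $\beta=1$ satisfies $T(\mathcal C)\lesssim\sigma^{-2}$ for every grouping. If the grouping is good, it satisfies $T(\mathcal C)\lesssim\sigma^{-1}$.*

**Proof.** By (2.7) and (4.4), the norms of $H^{\pm1}$, $G^{-1}$, $M^{\pm1}$ and $Z$ are $O(1)$. Thus (2.6) gives

$$\|w\|_H^2-\|Pw\|_H^2\gtrsim\|(I-P)w\|_H^2. \tag{4.7}$$

By (4.3) and (4.5), the right-hand side is $\gtrsim\sigma^2\|w\|_H^2$. This proves the first assertion.

Now let $S$ be good, and let $Pv=zv$ with $\|v\|_H=1$. By (4.6), it suffices to show $1-|z|^2\gtrsim\sigma$. Put

$$\omega=\frac\sigma{1-z},\qquad\Delta=2\operatorname{Re}\omega-\sigma.$$

Then $|\omega|\lesssim1$ by (4.3) and (4.5), and

$$1-|z|^2=\frac{\sigma\Delta}{|\omega|^2}. \tag{4.8}$$

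Inequality (4.7) gives $1-|z|^2\gtrsim\sigma^2/|\omega|^2$, so $\sigma\lesssim\Delta$. It remains to prove $|\omega|^2\lesssim\Delta$.

Let $\xi_j=\mathbf a_j^\top Hv$, $\eta_j=\mathbf b_j^\top Hv$ and $\zeta=\mathbf c^\top Hv$. All are $O(1)$. By (4.3) and (4.5),

$$\omega v=\frac\zeta n\mathbf c+\sum_{j=1}^q\frac{\eta_j\mathbf a_j-\xi_j\mathbf b_j}{2j}+O(\sigma). \tag{4.9}$$

Take the $H$-inner product with $v$. The sum contributes a purely imaginary number, so $\operatorname{Re}\omega=|\zeta|^2/n+O(\sigma)$. Consequently, $\varepsilon:=|\zeta|+\sigma$ satisfies $\varepsilon^2\lesssim\Delta$.

Since $S$ separates every pair,

$$\mathbf a_j^\top H\mathbf a_j=(4m-1)(1+j^2\sigma^2),\qquad\mathbf a_j^\top H\mathbf b_j=0,\qquad\mathbf b_j^\top H\mathbf b_j=1.$$

Multiply (4.9) by $\mathbf a_j^\top H$, $\mathbf b_j^\top H$ and $\mathbf c^\top H$. Lemma 4.2 yields

$$\omega\xi_j=\frac{4m-1}{2j}\eta_j+O(\varepsilon),\qquad\omega\eta_j=-\frac{\xi_j}{2j}+O(\varepsilon),\qquad\sum_{j=1}^q\frac{\phi_j(S)}{2j}\eta_j=O(\varepsilon). \tag{4.10}$$

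The first two relations imply

$$\Big(\omega^2+\frac{4m-1}{4j^2}\Big)\eta_j=O(\varepsilon).$$

The numbers $(4m-1)/(4j^2)$ differ pairwise by at least $2/q^3$. Hence the bracket has modulus at least $1/q^3$ for all indices except possibly one, and $\eta_j=O(\varepsilon)$ for those indices. For the exceptional index, the same bound follows from the last relation of (4.10), because $|\phi_j(S)|\ge1$.

The second relation now gives $\xi_j=O(\varepsilon)$ for all $j$. By (4.9), $|\omega|\lesssim\varepsilon$. Thus $|\omega|^2\lesssim\Delta$, and (4.8) completes the proof. □

### 4.4. A lower bound for bad groupings

**Theorem 4.5.** *For problem (4.1), every configuration with a bad grouping satisfies $T(\mathcal C)\gtrsim\sigma^{-2}$.*

**Proof.** Write $T=T(\mathcal C)$. As $T\ge1$, we may assume $\sigma\le1/(8q)$. The substitution $\lambda\mapsto\lambda/\beta$ reduces the analysis to $\beta=1$ and $\mu=\sigma/\beta$, and it multiplies the $H$-norm by a constant. None of the estimates below depends on $\mu$.

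Fix $j$ with $\phi_j(S)=0$, and put $t=t_{j+}+t_{j-}>2$. For Algorithms 1, 2 and 3, respectively, let

$$(\pi_1,\pi_2)=(1,1),\qquad(1/\alpha,1/\alpha),\qquad(1,1/\alpha).$$

Then $\frac12\le\pi_1\le\pi_2$. Put $h=\sqrt{\pi_1\pi_2t}$, so that $h^2\ge\pi_2$.

*Step 1: estimates for the norm.* By (2.3) and (2.5), every $w=(u,\lambda)$ satisfies

$$\|w\|_H^2\le2\big(\pi_1\|(u,0)\|_E^2+\pi_2\|\lambda\|^2\big). \tag{4.11}$$

If the pair $j$ is separated, then $\mathbf a_j^\top H\mathbf a_j\ge\pi_1(t-\frac32)$. Otherwise, $\mathbf a_j^\top H\mathbf a_j\ge\pi_1(t-4j^2\sigma^2)$. Both bounds are at least $\pi_1t/4$. Also,

$$\mathbf b_j^\top H\mathbf b_j\ge\frac{\pi_2}2,\qquad|\mathbf a_j^\top H\mathbf b_j|\le2j\sigma\pi_1\le\frac{\pi_1}4.$$

Hence

$$\|\xi\mathbf a_j+\eta\mathbf b_j\|_H^2\ge\tfrac18\big(\pi_1t|\xi|^2+\pi_2|\eta|^2\big). \tag{4.12}$$

*Step 2: an approximate eigenvector.* On $W_j$, the map $(\mathbf a_j\mathbf b_j^\top-\mathbf b_j\mathbf a_j^\top)H$ has trace zero. Its determinant is the $H$-Gram determinant of $\mathbf a_j,\mathbf b_j$, which is at least $h^2/64$ by (4.12). So there are a complex vector $v=\xi\mathbf a_j+\eta\mathbf b_j$ with $\|v\|_H=1$ and a real number $\nu$ such that

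$$\frac{\mathbf a_j\mathbf b_j^\top-\mathbf b_j\mathbf a_j^\top}{2j\sigma}Hv=\mathrm i\nu v,\qquad\nu\ge\frac h{16j\sigma}. \tag{4.13}$$

By Lemma 4.2 and $\phi_j(S)=0$, the vector $v$ is $H$-orthogonal to $\mathbf c$ and to all the other planes. Thus (4.3) and (4.5) give

$$w:=(I-P)^{-1}v=\mathrm i\nu v+g,\qquad g=ZHv+M^{-1}v. \tag{4.14}$$

*Step 3: the remainder.* By (4.12), $|\xi|\lesssim(\pi_1t)^{-1/2}$ and $|\eta|\lesssim\pi_2^{-1/2}$. Write $Hv=(p,r_0,r_1)$. The only proximal coefficients entering $Hv$ are $t_{j+}$ and $t_{j-}$. Hence

$$\|p\|\lesssim\pi_1(t|\xi|+|\eta|)\lesssim\sqrt{\pi_1t}.$$

The vector $r_0$ is supported on the $j$th link row, and $\|r_0\|\le\pi_1|\xi|$. Therefore $A_0^+r_0$ is supported on the pair $j$, with opposite entries of modulus $\|r_0\|/2$. In particular, $FA_0^+r_0=0$. From (4.4) and (4.11),

$$\|ZHv\|_H^2\lesssim\pi_1^3t|\xi|^2+\pi_2\|p\|^2\lesssim\pi_1^2+h^2\lesssim h^2.$$

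For the three algorithms, $M^{-1}$ maps $(\boldsymbol x,\boldsymbol y,\lambda)$ to

$$(\boldsymbol x,\boldsymbol y,\lambda+\mathcal B\boldsymbol y),\qquad\frac1\alpha(\boldsymbol x,\boldsymbol y,\lambda),\qquad\Big(\boldsymbol x,\boldsymbol y,\frac\lambda{2\alpha}+\frac{\mathcal B\boldsymbol y}2\Big).$$

In each case, (4.11) and the bounds on $\xi,\eta$ give $\|M^{-1}v\|_H\lesssim\pi_2$. Consequently,

$$r:=\|g\|_H\lesssim h+\pi_2\lesssim h^2. \tag{4.15}$$

*Step 4: the case $r\le\nu/2$.* By (4.14),

$$Pw=zw+\frac g{\mathrm i\nu},\qquad z=1-\frac1{\mathrm i\nu},\qquad|z|\ge1.$$

Telescoping and using $\|P\|_H\le1$ gives $\|z^{-k}P^kw-w\|_H\le kr/\nu$ for every $k$. At $k=T$, the left-hand side is at least $\frac12\|w\|_H\ge\nu/4$. By (4.13) and (4.15),

$$T\ge\frac{\nu^2}{4r}\gtrsim\sigma^{-2}.$$

*Step 5: the case $r>\nu/2$.* Now $h/\sigma\lesssim h+\pi_2$. Since $h\ge\sqrt{\pi_2}$, it follows that $\sigma^{-2}\lesssim1+\pi_2$.

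Take a real vector $v_0\ne0$ with zero primal part. Then $M^{-1}v_0$ is a multiple of $v_0$, with factor at least $\pi_2/2$. The symmetric part of $K^{-1}$ is positive semidefinite, so (4.5) gives

$$2T\|v_0\|_H^2\ge v_0^\top H(K^{-1}H+M^{-1})v_0\ge\frac{\pi_2}2\|v_0\|_H^2.$$

Hence $\pi_2\le4T$, and again $T\gtrsim\sigma^{-2}$. □

### 4.5. The halving times of all groupings

**Theorem 4.6.** *There is an absolute constant $C$ such that, for problem (4.1),*

$$\begin{aligned}\kappa^{-C}\sigma^{-1}&\le T(S)\le\kappa^C\sigma^{-1}&&\text{if $S$ is good},\\ \kappa^{-C}\sigma^{-2}&\le T(S)\le\kappa^C\sigma^{-2}&&\text{if $S$ is bad}.\end{aligned}$$

**Proof.** Only the first lower bound remains. A grouping $S'$ that does not separate the first pair is bad. Theorems 4.5 and 3.4 give $\sigma^{-2}\lesssim T(S')\lesssim T_*^2$. □

**Corollary 4.7.** *For $\sigma\in(0,1]$, consider*

$$\min\Big\{\tfrac\sigma2(x_1^2+x_2^2)\ \Big|\ x_1-x_2=0,\ \ x_1-x_2+x_3-x_4=0,\ \ \sigma(x_3+x_4)=0\Big\}.$$

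*With absolute constants, $T(\{1,3\})=\Theta(\sigma^{-1})$ and $T(\{1,2\})=\Theta(\sigma^{-2})$. Thus the exponent in (3.3) cannot be lowered.*

**Proof.** Take $n=2$, $q=1$ and $\Gamma=(1,-1)$. □

**Remark 4.8.** By (4.6), Theorem 4.6 also holds with $1/(1-\rho(P))$ in place of $T(\mathcal C)$. The gap is therefore independent of the norm. It is also invisible to the rate bounds of [7]. By (2.7), standard configurations with the same $\beta$ have the same $H$ and $G$ up to a factor of 2.

**Remark 4.9.** The good groupings can follow any pattern on the first $n$ blocks. Let $\mathcal F$ be a family of nonempty proper subsets of $\{1,\dots,n\}$ that is closed under complementation. Give $\Gamma$ the row $(1,\dots,1,1-n)$. For each nonempty proper subset $J\notin\mathcal F$, add a row equal to $(1,\dots,1,1-|J|)$ on $J$ and to $n\cdot(1,\dots,1,1-|J^c|)$ on $J^c$. This row sums to zero exactly over $\emptyset$, $J$, $J^c$ and $\{1,\dots,n\}$. Hence $S$ is good exactly when it separates every pair and $S\cap\{1,\dots,n\}\in\mathcal F$.

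## 5. Hardness of finding a good grouping

We use the following theorem of Lovász [10]. Given three-element subsets of $\{1,\dots,n\}$, it is NP-complete to decide whether the elements can be divided into two classes so that every given subset meets both classes. Such a division is called a *splitting*.

**Theorem 5.1.** *Consider rational instances of (1.1) with unconstrained scalar blocks, convex quadratic functions $\theta_i$ and a unique saddle point. Let $L$ be the input length. Fix $\delta\in(0,1)$ and $k\ge1$. Unless P = NP, no polynomial-time algorithm returns, for every such instance, a grouping $S$ with*

$$T(S)\le L^k\,T_*^{2-\delta}. \tag{5.1}$$

*The same holds for the guarantee*

$$T(S)\le2^{L^{1-\delta}}\,T_*. \tag{5.2}$$

**Proof.** Given $q$ three-element subsets, let row $j$ of $\Gamma$ have the entries $1,1,-2$ on the $j$th subset and zeros elsewhere. The sum of this row over $S\cap\{1,\dots,n\}$ vanishes exactly when that subset lies in one group. Hence every good grouping induces a splitting. Conversely, every splitting extends to a good grouping by separating the pairs.

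Here $\kappa=n+2q+2$. Instances with bounded $\kappa$ can be decided by enumeration, so we assume that $\kappa$ is large. Let $C$ be the constant of Theorem 4.6.

For (5.1), fix an integer $D>(3k+3C)/\delta$ and take $\sigma=\kappa^{-D}$. Problem (4.1) then has input length $L\le\kappa^3$. If a splitting exists, then $T_*\le\kappa^{C+D}$, and the returned grouping satisfies

$$T(S)\le\kappa^{3k+(2-\delta)(C+D)}<\kappa^{2D-C}.$$

By Theorem 4.6, this grouping is good.

For (5.2), fix an integer $D\ge4/\delta$ and take $\sigma=2^{-\kappa^D}$. Now $L\le\kappa^{D+3}$, so $L^{1-\delta}\le\kappa^{D-1}$. If a splitting exists, then

$$T(S)\le2^{\kappa^{D-1}}\kappa^C\sigma^{-1}<\kappa^{-C}\sigma^{-2},$$

and the returned grouping is again good.

In either case, we can decide the splitting problem in polynomial time by running the algorithm and checking whether its output induces a splitting. □

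**Remark 5.2.** The algorithm in Theorem 5.1 only has to name a grouping, since the best scheme and parameters for it are supplied free of charge. In the reduction for (5.1), all numerators, denominators and halving times $T(S)$ are polynomially bounded in $m$. That part of the theorem therefore does not depend on exponentially small data.

## 6. Conclusions

We have determined, up to a factor $O(m)$, how far the halving time of the splitting schemes of [7] can be reduced by the choice of grouping in the worst case. The best grouping can reduce it to about its square root, and no further. Unless P = NP, no polynomial-time rule guarantees a better exponent than an arbitrary grouping does, even when the parameters are tuned optimally afterwards.

These are worst-case statements about a fixed grouping and constant parameters. The examples are structured and ill-conditioned, so they do not exclude useful grouping rules for particular applications. We also do not claim that the factor $m$ in (3.3) is optimal. Finally, Corollary 3.6 shows that the hardness can be bypassed by changing the iteration. With a suitable penalty, an anchored iteration on an arbitrary grouping matches the halving time of the best grouping up to a factor $O(\sqrt m)$.

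## Appendix A. Grouping for the scheme (1.2)

The quadratic limit depends on splitting the group subproblems. Without that splitting, the gain from grouping is unbounded.

**Theorem A.1.** *Fix a rational $\sigma>0$. Consider (1.1) with $\theta_i=0$, $X_i=\mathbb R^{n_i}$ and $b=0$, and require both groups to be nonempty. It is NP-hard to distinguish between the following cases.*

1. *For some grouping, (1.2) reaches a saddle point in two iterations, for every $\beta$ and every starting point.*
2. *For every grouping and every $\beta$, there are a starting point and a constant $c>0$ such that the distance from $w^k$ to $\Omega^*$ is at least $c(1+\sigma^2)^{-k/2}$ for all $k$.*

**Proof.** To a triple $(i,j;k)$ of distinct blocks we assign two new constraint rows. Each of the three blocks receives one new scalar variable, with columns $(1,0)^\top$, $(1,0)^\top$ and $(1,\sigma)^\top$, respectively, in these rows. Call the triple *violated* if $i$ and $j$ are in one group and $k$ is in the other.

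The iteration decouples over the triples. For one triple, let $U,V\subseteq\mathbb R^2$ be the column spaces of the two groups, with orthogonal projectors $\Pi_U,\Pi_V$. Let $p,r,\mu$ be the corresponding components of $\mathcal A\boldsymbol x$, $\mathcal B\boldsymbol y$ and $\lambda/\beta$. For any choice of minimizers,

$$p^+=\Pi_U(\mu-r),\qquad r^+=\Pi_V(\mu-p^+),\qquad\mu^+=\mu-p^+-r^+.$$

If the triple is not violated, then $U=\mathbb R^2$ or $V=\mathbb R^2$. In both cases the first iteration gives $\mu=0$, and the second gives $\mu=0$ and $p+r=0$. This is a saddle point.

If the triple is violated, then $U$ and $V$ are lines at an angle $\varphi$ with $\cos\varphi=(1+\sigma^2)^{-1/2}$. Every saddle point has $r=\mu=0$. Choose orthonormal coordinates in which $V$ is spanned by $(1,0)$ and $U$ by $(\cos\varphi,\sin\varphi)$. The iteration preserves the form $r=(\xi,0)$, $\mu=(0,\eta)$, and

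$$\begin{pmatrix}\xi^+\\\eta^+\end{pmatrix}=\cos\varphi\begin{pmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{pmatrix}\begin{pmatrix}\xi\\\eta\end{pmatrix}.$$

Thus case 1 holds if some grouping violates no triple, and case 2 holds otherwise.

Given an instance of the splitting problem, take two blocks $o,o'$ and two blocks $i,i'$ for each element $i$. Use the following triples:

- $(o,o';k)$ for every other block $k$;
- $(i,i';o)$ and $(i,i';o')$ for every element $i$;
- $(i,j;k')$ for every given subset $\{i,j,k\}$, taken in one fixed order.

Suppose no triple is violated. Since both groups are nonempty, the first family forces $o$ and $o'$ apart. The second then forces $i$ and $i'$ apart. The third says that no given subset lies in one group, so the grouping induces a splitting. Conversely, a splitting yields a grouping without violated triples by placing $o'$ opposite $o$ and each $i'$ opposite $i$. □

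A single triple, with $\sigma\downarrow0$, already shows that no analogue of (3.3) holds for (1.2) when $m=3$.
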